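\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\Nin}[1]{\mathcal{N}^{+}_{#1}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limits of distributed social power perception in Friedkin-Johnsen influence networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under reflected appraisal, individuals set their self-weights by their social power, a global quantity that they can only estimate. Tian et al.\ asked for a local rule by which the members of a Friedkin-Johnsen network find their equilibrium power by exchanging only their perceptions of it. We study when such a rule can exist. We allow every deterministic rule, with unlimited memory and no continuity requirement, and ask for convergence under asynchronous updates and vanishing reading errors. If each individual fails to observe at least two others, one explicit index $\kappa$ decides the question, apart from the case $\kappa=1$. For $\kappa<1$, a projected version of the rule of Tian et al.\ converges on the network and on all nearby networks. For $\kappa>1$, no rule does. Moreover, a single rule serves all networks in which each individual $i$, of susceptibility $a_i$, holds power below $\min\{1,(1+a_i)/(4a_i)\}$, and this bound is sharp. The same bound is sharp for synchronous, error-free updates when the rule is smooth and memoryless and must achieve local exponential stability. Hence neither setting admits a rule for all networks.
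\end{abstract}

\section{Introduction}
The social power of an individual is the share of a group's final opinions that can be traced to that individual's initial opinion~\cite{French,Friedkin}. In the Friedkin-Johnsen (FJ) model~\cite{FJ}, it depends on all influence weights and on how stubborn everyone is. The theory of \emph{reflected appraisal} closes a loop around this quantity: power determines self-weights, and self-weights determine power. This loop is described by the DeGroot-Friedkin model~\cite{Jia15} and by its counterpart for stubborn individuals~\cite{Tian22}. Both supply each individual with a number that nobody in the group is in a position to compute.

Local substitutes for this number were studied for DeGroot networks in~\cite{Chen,Jia19}. For FJ networks, Tian, Fontan, Kawano, Zhang, Kashima and Johansson~\cite{Source} formulated the problem of \emph{distributed social power perception}. Each individual keeps a perceived power, uses it as a self-weight, and revises it after observing the perceptions of those who accord them influence. They solved the problem for fixed weights. Under reflected appraisal, they proved that the equilibrium is unique and that their rule reaches it under several sets of sufficient conditions.

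These results leave open whether the conditions reflect a weakness of one rule or a limit on what individuals can learn locally. Existing impossibility results do not settle this. The spectral condition of Chazan and Miranker~\cite{CM} characterizes asynchronous convergence of a \emph{given} linear iteration; see also~\cite{BT}. Jaggard et al.~\cite{Jaggard} treat a wide class of asynchronous rules, but need bounded recall, self-independence and at least two limit states, whereas the equilibrium here is unique. The results of Hart and Mas-Colell on learning in games~\cite{HM}, and of Olshevsky and Tsitsiklis on averaging~\cite{OT}, concern smooth rules without memory.

\subsubsection*{Contribution}
We show that there is such a limit, and we locate it.

First, we consider all deterministic rules in which individuals exchange only their perceptions. We require convergence under asynchronous updates and vanishing reading errors. To each network we attach an explicit index $\kappa$. If $\kappa<1$, a projection of the rule of~\cite{Source} converges on all nearby networks. If $\kappa>1$ and everyone fails to observe at least two others, no rule does, whatever memory it uses (Theorem~\ref{T1}). Under a reachability condition and with positive susceptibilities, exchanging one more number removes the obstruction (Proposition~\ref{P1}).

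Second, we find how much power an individual may hold if one rule is to serve a whole class of networks. For susceptibility $a$, the answer is $\min\{1,(1+a)/(4a)\}$. The answer is the same in the synchronous, error-free setting of~\cite{Source}, for smooth memoryless rules that achieve local exponential stability (Theorem~\ref{T2}). The number $(1+a)/(4a)$ appears in~\cite[Theorem 2]{Source} as the edge of a contraction region for one rule. It turns out to constrain every rule in both settings. In particular, in neither setting does the reflected-appraisal problem of~\cite{Source} have a solution valid for all networks (Corollary~\ref{C1}).

The main step shows that a correct rule cannot wait near equilibrium for its neighbors to react. When its readings stay constant, it must settle on a solution of its local balance equation or move away. We prove this by assembling a run from runs on different networks, in the spirit of~\cite{FLM}. We also use the locking-sequence idea of Blum and Blum~\cite{BB} and, for smooth rules, the idea of~\cite{HM} of constraining a Jacobian through nearby instances.

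\subsubsection*{Organization}
Section~\ref{s2} states the problem. Section~\ref{s3} treats individual networks, and Section~\ref{s4} treats classes of networks. Section~\ref{s5} concludes. Proofs are in the appendices.

\subsubsection*{Notation}
We write $\one$ for the all-ones vector, $[x]$ for the diagonal matrix with diagonal $x$, and $\Delta_n$ for the probability simplex. The digraph $\mathcal G(C)$ has an edge $(j,i)$ when $C_{ji}>0$, and $\Nin{i}=\{j: C_{ji}>0\}$ is the set of in-neighbors of $i$. An individual outside $\Nin{i}\cup\{i\}$ is \emph{hidden from} $i$. The projection onto a compact interval $I$ is $\Pi_I$.

\section{Problem formulation}\label{s2}

\subsection{True social power under reflected appraisal}
A \emph{network} on $n\geq2$ individuals is a pair $\Sigma=(A,C)$. Here $A=[a]$ contains the susceptibilities, and the relative influence matrix $C$ is row-stochastic with zero diagonal. The following assumption holds throughout.

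\begin{assumption}\label{A1}
$0\leq a_i<1$ for all $i$.
\end{assumption}

Self-weights $x$ give the influence matrix $W(x)=[x]+(I_n-[x])C$. Opinions follow the FJ model $o(k+1)=AW(x)o(k)+(I_n-A)o(0)$. The reflected-appraisal equilibrium is the vector of self-weights that equals the social power it produces:
\begin{equation}\label{eq}
p^*=(I_n-A)\bigl(I_n-W^\top(p^*)A\bigr)^{-1}\one/n .
\end{equation}
This equation has exactly one solution $p^*=p^*(\Sigma)$ in $\Delta_n$, and it is positive~\cite[Theorem 1]{Source}. Lemma~\ref{Luniq} gives a short proof. Individual $i$ is \emph{dominant} if $p_i^*>1/2$. We measure the distance between two networks by $\|AC-A'C'\|$. The matrix $AC$ determines $A$ through its row sums.

Let $r_i=a_i/(1-a_i)$, and define
\begin{gather*}
f_i(t)=r_it(1-t),\qquad h_i(t)=t+f_i(t),\\
g_i(q)=\frac1n+\sum_jC_{ji}f_j(q_j),\qquad e_i(q)=g_i(q)-h_i(q_i).
\end{gather*}
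Then~\eqref{eq} is equivalent to $e_i(p^*)=0$ for all $i$. Individual $i$ receives the inflow $g_i$, keeps $p_i^*$, and passes on $f_i$; compare the flow description of static power in~\cite[Remark 3]{Tian26}. We call $e_i$ the \emph{residual} of $i$. Since $\sum_ie_i(q)=1-\sum_iq_i$, any $q\in(0,1)^n$ with zero residuals equals $p^*$.

In this notation, the rule of~\cite{Source} is
\begin{equation}\label{src}
p_i(k+1)=a_ip_i(k)^2+(1-a_i)g_i(p(k)).
\end{equation}

\subsection{Local rules and distributed perception}
The \emph{local data} of $i$ consist of $n$, $i$, $a_i$ and the triples $(j,a_j,C_{ji})$ for $j\in\Nin{i}$. A \emph{reading} of $i$ is a real vector indexed by $\Nin{i}$, together with the time at which it was taken.

\begin{definition}(Local rules and runs)
A \emph{local rule} is any function that maps local data and a finite, possibly empty, list of readings to a real number. The perception $p_i(k)$ is its value on the data of $i$ and the readings taken by $i$ before time $k$.

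In a \emph{run}, some set of individuals, possibly empty, is active at each time $k\geq0$, and everyone is active infinitely often. An active individual $i$ takes the reading $v_i(k)$ with entries
\[
v_{ij}(k)=p_j(k)+\varepsilon_{ij}(k),\qquad j\in\Nin{i},
\]
where the errors $\varepsilon_{ij}(k)$ tend to zero as $k\to\infty$. A rule \emph{perceives} $\Sigma$ if $p(k)\to p^*(\Sigma)$ in every run on $\Sigma$.
\end{definition}

The rules sought in~\cite{Source} use $a_j$, $p_j$ and $W_{ji}(p)=(1-p_j)C_{ji}$, so they are local rules. The definition also allows memory, a common clock, discontinuities and prescribed initial perceptions.

\begin{remark}(Role of the errors)
For a rule with memory, recovery from early misreadings is the counterpart of tolerating arbitrary initial perceptions. It also prevents individuals from hiding other messages in the remote digits of their perceptions. With fixed weights, these requirements are met on every network: the static rule of~\cite{Source} has a nonnegative iteration matrix of spectral radius less than one, and is therefore a contraction in a weighted maximum norm~\cite{BT}.
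\end{remark}

A rule that always outputs the vector $p^*(\Sigma)$ perceives $\Sigma$ without learning anything. We therefore ask that a rule also work on nearby networks.

\begin{problem}(Limits of distributed perception)
Call $\Sigma$ \emph{perceivable} if one local rule perceives every network in some neighborhood of $\Sigma$.
\begin{enumerate}
\item Which networks are perceivable?
\item Under which bounds on individual power does one rule serve all networks?
\end{enumerate}
\end{problem}

\section{Distributed perception in a given network}\label{s3}

\subsection{The feedback index}
Put $d_j=f_j'(p_j^*)=r_j(1-2p_j^*)$. When $d_j\neq-1$, put $T_j=d_j/(1+d_j)$. This is the fraction of a small additional inflow that $j$ passes on when it keeps its residual at zero.

Suppose that there is a dominant individual, labeled $1$. Then $T_j\in[0,1)$ for $j\neq1$. Define $y_2,\dots,y_n$ and $\lambda$ by
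\begin{equation}\label{lam}
y_j=C_{1j}+\sum_{l\neq1}C_{lj}T_ly_l,\qquad
\lambda=\sum_{l\neq1}C_{l1}T_ly_l .
\end{equation}
Thus $\lambda\in[0,1)$ is the fraction of a small change in the outflow of individual $1$ that returns to it. The \emph{feedback index} is
\begin{equation}\label{kappa}
\kappa=(1+\lambda)D,\qquad D=\frac{a_1}{1-a_1}(2p_1^*-1).
\end{equation}
If nobody is dominant, we set $\kappa=0$.

\subsection{Perceivability: sufficiency and necessity}
For compact intervals $I_i\subseteq[0,1]$, the \emph{projected rule} lets an active individual apply
\begin{equation}\label{proj}
p_i(k+1)=\Pi_{I_i}\bigl(a_ip_i(k)^2+(1-a_i)g_i(v_i(k))\bigr).
\end{equation}
The converse needs observation to be incomplete.

\begin{assumption}\label{A2}
At least two individuals are hidden from each individual, that is, $|\Nin{i}|\leq n-3$ for all $i$.
\end{assumption}

\begin{theorem}(Perceivable networks)\label{T1}
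Let $\Sigma$ have feedback index $\kappa$.
\begin{enumerate}
\item If $\kappa<1$, then $\Sigma$ is perceivable. For suitable intervals, rule~\eqref{proj} perceives all networks near $\Sigma$ from arbitrary initial perceptions.
\item If $\kappa>1$ and Assumption~\ref{A2} holds, then $\Sigma$ is not perceivable.
\end{enumerate}
\end{theorem}

Theorem~\ref{T1} is proved in Appendix~\ref{appB}. Under Assumption~\ref{A2} and for $\kappa\neq1$, it shows that memory and computation make no further network perceivable. Part (ii) applies even if everyone knows $AC$ in advance to any fixed positive accuracy.

The mechanism is as follows. A dominant individual who perceives more power passes on less, since $f_1'(p_1^*)=-D$. A fraction $\lambda$ of this change returns, and restoring balance takes a correction that is $\lambda D/|1-D|$ times as large as the original change in perception. The correction is larger than the change exactly when $\kappa>1$. Since $0\leq\lambda<1$, for $a_1>0$ we have
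\begin{equation}\label{two}
p_1^*\leq\frac{1+a_1}{4a_1}\ \Rightarrow\ \kappa<1,\qquad
p_1^*>\frac1{2a_1}\ \Rightarrow\ \kappa>1 .
\end{equation}
Between these values, the rest of the network matters only through $\lambda$.

\begin{example}(Five individuals)
Let $\mathcal G(C)$ have the edges $1\to2\to1$ and $3\to4\to5\to1$, and let
\[
a=\Bigl(\tfrac12,\tfrac{124}{143},\tfrac{60}{79},\tfrac{120}{139},\tfrac{180}{199}\Bigr).
\]
Then $p^*=(16,1,1,1,1)/20$, $D=3/5$ and $\lambda=558/653$. Hence $\kappa\approx1.11$, and the network is not perceivable.
\end{example}

\begin{example}(Homogeneous stubbornness)\label{E2}
Let $a_i=a=0.85$ for all $i$, and $C_{1j}=1/(n-1)$ for $j\neq1$. Let $C_{24}=C_{34}=1$, and $C_{j1}=1$ for $j\geq4$. Assumption~\ref{A2} holds for $n\geq6$. Each $j\neq1$ has inflow $O(1/n)$ at equilibrium and passes on a fraction $a+O(1/n)$ of it. The balance at individual $1$ then reads
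\[
p_1^*+ap_1^*(1-p_1^*)=a+O(1/n).
\]
So $p_1^*$ tends to approximately $0.659$, which exceeds $1/(2a)\approx0.588$. By~\eqref{two}, these networks are not perceivable for large $n$.
\end{example}

\subsection{The missing information}
It is enough for the dominant individual to learn the total perceived power of the others.

\begin{proposition}(One more number)\label{P1}
Suppose that individual $1$ is dominant in $\Sigma$ and that all $a_j>0$. The following hold for every value of $\kappa$.
\begin{enumerate}
\item If nobody is hidden from individual $1$, then $\Sigma$ is perceivable.
\item Suppose that $1$ is reachable from every node of $\mathcal G(C)$. If each individual may announce one number besides its perception, also read with vanishing errors, then some rule converges in every run on every network near $\Sigma$.
\end{enumerate}
\end{proposition}

Proposition~\ref{P1} is proved in Appendix~\ref{appC}. The computation in Example~\ref{E2} also gives $\kappa>1$ for a large exact star, to which part (i) applies. Thus Assumption~\ref{A2} cannot simply be dropped from Theorem~\ref{T1}.

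\section{Distributed perception in classes of networks}\label{s4}
Let $\sigma:[0,1)\to(1/2,1]$ be continuous. Let $\mathcal K_n(\sigma)$ be the class of networks on $n$ individuals with $p_i^*<\sigma(a_i)$ for all $i$. For $\sigma\equiv1$ this is the class of all networks. Define
\[
\theta(a)=\min\Bigl\{1,\frac{1+a}{4a}\Bigr\},\qquad\theta(0)=1 .
\]

We now also consider the setting of~\cite{Source}, in which everyone updates at every step and there are no errors. A \emph{smooth memoryless rule} has the form
\[
p_i(k+1)=\mathcal P_i\bigl(a_i,p_i(k),(a_j,C_{ji},p_j(k))_{j\in\Nin{i}}\bigr),
\]
where $\mathcal P_i$ is continuously differentiable for perceptions in $(0,1)$. The function $\mathcal P_i$ may depend on $n$, $i$ and $\Nin{i}$. The rule \emph{stabilizes} $\Sigma$ if $p^*(\Sigma)$ is a locally exponentially stable fixed point of this iteration. Equivalently, $p^*(\Sigma)$ is a fixed point at which the Jacobian has spectral radius less than one.

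\begin{theorem}(Largest perceivable power)\label{T2}
\begin{enumerate}
\item Suppose that $\sigma\leq\theta$, and let $n\geq2$. Rule~\eqref{proj} with $I_i=[0,\theta(a_i)]$ perceives every network in $\mathcal K_n(\sigma)$ from arbitrary initial perceptions. Rule~\eqref{src} stabilizes every network in $\mathcal K_n(\sigma)$.
\item Suppose that $\sigma(a)>\theta(a)$ for some $a$. For every $n\geq5$, no local rule perceives all networks in $\mathcal K_n(\sigma)$.
\item Under the hypothesis of (ii), for all sufficiently large $n$, no smooth memoryless rule stabilizes all networks in $\mathcal K_n(\sigma)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{T2} is proved in Appendix~\ref{appD}. Part (iii) involves neither asynchrony nor errors. There, the network itself delays the feedback, through small groups of highly susceptible individuals whom the dominant individual does not observe.

Since $\theta(a)>1/2$ and $\theta(a)\to1/2$ as $a\to1$, we obtain the following.

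\begin{corollary}(Majority threshold)\label{C1}
One local rule perceives, and one smooth memoryless rule stabilizes, all networks without a dominant individual. Fix any $c\in(1/2,1]$. For all large $n$, no local rule perceives, and no smooth memoryless rule stabilizes, all networks on $n$ individuals with $\max_ip_i^*<c$.
\end{corollary}

\section{Conclusion}\label{s5}
Individuals who exchange only their perceptions can find their equilibrium social power whenever nobody holds a majority of it. Beyond that point, under asynchronous updates and vanishing errors, the feedback index decides perceivability for every network that satisfies Assumption~\ref{A2} and has $\kappa\neq1$. The bound $\theta$ is sharp both in this setting and for exponential stabilization by smooth memoryless rules.

The impossibility results do not cover randomized rules. In the synchronous setting, they also do not cover rules with memory, nonsmooth rules, or convergence slower than exponential.

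\appendices
\section{Auxiliary lemmas}\label{appA}

\begin{lemma}(Equilibrium; uniqueness is from~\cite{Source})\label{Luniq}
Equation~\eqref{eq} has a unique solution in $\Delta_n$. It is positive and depends continuously on $AC$.
\end{lemma}
\begin{proof}
The right side of~\eqref{eq} maps $\Delta_n$ continuously into itself, and its $i$th entry is at least $(1-a_i)/n$. This gives existence and positivity.

Let $p,q$ be solutions, and suppose that
\[
\mu=\max_j\frac{p_j(1-p_j)}{q_j(1-q_j)}>1 .
\]
At any maximizer $i$ we have $p_i+f_i(p_i)=g_i(p)<\mu g_i(q)=\mu q_i+f_i(p_i)$. Thus $p_i<\mu q_i$, which means $t:=(1-p_i)/(1-q_i)>1$. So every maximizer has $p_i<q_i$, and then $\mu>1$ forces $q_i>1/2$.

By the definition of $t$, some $j\neq i$ has $p_j\geq tq_j$. Since $q_j\leq p_j/t\leq1-q_i<1/2$ and $p_j\leq1-p_i$,
\[
\frac{p_j(1-p_j)}{q_j(1-q_j)}\geq t\,\frac{1-p_j}{1-p_j/t}\geq t\,\frac{p_i}{q_i}=\mu .
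\]
So $j$ is a maximizer with $p_j>q_j$, a contradiction. By symmetry, $p_j(1-p_j)=q_j(1-q_j)$ for all $j$, and the balance equations give $p=q$.

The residuals depend on the network only through the products $r_jC_{jl}$, which are continuous in $AC$. Continuity of $p^*$ follows from uniqueness and compactness.
\end{proof}

Formula~\eqref{lam} makes sense for any $T_2,\dots,T_n\in[0,1)$. The matrix $(C_{lj}T_l)_{j,l\neq1}$ is nonnegative with column sums less than one. Hence the linear system has a nonnegative inverse, and $y$ and $\lambda$ depend smoothly on $T$ and $C$. Summing the equations for $y$ gives
\begin{equation}\label{loss}
1-\lambda=\sum_{j\neq1}(1-T_j)y_j>0 .
\end{equation}

\begin{lemma}(Bound on the loss)\label{Lloss}
If individual $1$ is dominant, then $(1-\lambda)D<1$. Consequently, $\kappa>1$ if and only if $\lambda D>|1-D|$.
\end{lemma}
\begin{proof}
We may assume $a_1>0$. Write $f_j,h_j$ for the values at $p_j^*$. Since $d_jp_j^*\leq f_j$, we have $T_jh_j\leq f_j$ for $j\neq1$. The balance equations give
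\[
h_j>C_{1j}f_1+\sum_{l\neq1}C_{lj}T_lh_l ,\qquad j\neq 1,
\]
and so $y_j<h_j/f_1$. Moreover, because $p_j^*\leq1-p_1^*$,
\begin{align*}
(1-T_j)h_j&=p_j^*\,\frac{1+r_j(1-p_j^*)}{1+r_j(1-2p_j^*)}\\
&\leq p_j^*\,\frac{1-p_j^*}{1-2p_j^*}\leq p_j^*\,\frac{p_1^*}{2p_1^*-1}.
\end{align*}
Now~\eqref{loss} gives $1-\lambda<p_1^*(1-p_1^*)/((2p_1^*-1)f_1)=1/D$. Thus $\lambda D>D-1$ always holds, while $\lambda D>1-D$ is the condition $\kappa>1$.
\end{proof}

\begin{lemma}(Convergence of the projected rule)\label{Lproj}
Suppose that $p_j^*\in I_j$ for all $j$. Suppose also that some positive vector $w$ satisfies
\begin{equation}\label{wcond}
w_jh_j'(t)>(Cw)_j\,|f_j'(t)|
\end{equation}
for all $j$ and all $t$ in the interior of $I_j$. Then~\eqref{proj} converges to $p^*$ in every run, from any initial perceptions.
\end{lemma}
\begin{proof}
Let $[\ell_j,u_j]\subseteq I_j$ be the smallest interval that contains $p_j^*$ and all limit points of $p_j(k)$. Let $\underline g_i$ and $\overline g_i$ be the minimum and maximum of $g_i$ on the product of these intervals.

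We claim that $h_i(u_i)\leq\overline g_i$. This is clear if $u_i=p_i^*$. Otherwise $u_i=\limsup_kp_i(k)>\min I_i$. Taking upper limits in~\eqref{proj} gives $u_i\leq\Pi_{I_i}(a_iu_i^2+(1-a_i)\overline g_i)$. Since $u_i>\min I_i$, the inequality also holds without the projection. The claim follows from $t-a_it^2=(1-a_i)h_i(t)$.

In the same way $h_i(\ell_i)\geq\underline g_i$. Therefore
\begin{equation}\label{osc}
h_i(u_i)-h_i(\ell_i)\leq\sum_jC_{ji}\int_{\ell_j}^{u_j}|f_j'(t)|\,dt .
\end{equation}
Multiplying by $w_i$ and summing yields
\[
\sum_j\int_{\ell_j}^{u_j}\bigl(w_jh_j'(t)-(Cw)_j|f_j'(t)|\bigr)\,dt\leq0 .
\]
By~\eqref{wcond}, $\ell_j=u_j$ for all $j$.
\end{proof}

A \emph{configuration} is a pair $(\Sigma,q)$ with $q\in(0,1)^n$. Its \emph{flows} are $F_{jl}=C_{jl}f_j(q_j)$, and its residuals are
\begin{equation}\label{flow}
e_i=\frac1n+\sum_jF_{ji}-\sum_lF_{il}-q_i .
\end{equation}
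Conversely, any $q\in(0,1)^n$ and any nonnegative flows with $F_{jj}=0$ come from a network, namely
\begin{equation}\label{build}
r_j=\frac{\sum_lF_{jl}}{q_j(1-q_j)},\qquad C_{jl}=\frac{F_{jl}}{\sum_{l'}F_{jl'}} .
\end{equation}
If $j$ has no outflow, its row of $C$ may be chosen freely.

The \emph{view} of $i$ in a configuration consists of its local data and the values $q_j$ for $j\in\Nin{i}\cup\{i\}$. The view determines $e_i$. We say that $j$ is \emph{fed} in $\Sigma$ if $a_lC_{lj}>0$ for some $l$. If $j$ is not fed, then $g_j\equiv1/n$, so $e_j(q)=0$ whenever $q_j=p_j^*$.

\begin{lemma}(Changes that an individual cannot see)\label{Lrep}
Fix $\Sigma$ and a neighborhood $U$ of $(\Sigma,p^*)$. There is a neighborhood $U'$ of $(\Sigma,p^*)$ with the following property. Let $(\tilde\Sigma,q)\in U'$ have zero residual at everyone who is not fed in $\Sigma$, and let someone be hidden from $i$ in $\tilde\Sigma$. Then some $(\Sigma',q')\in U$ gives $i$ the same view and has zero residual at every $j\neq i$.

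If $\tilde\Sigma=\Sigma$ and Assumption~\ref{A2} holds, we may also require that each individual has someone hidden from it in $\Sigma'$.
\end{lemma}
\begin{proof}
Start from the flows and residuals of $(\tilde\Sigma,q)$, and let $u$ be hidden from $i$. For each in-neighbor $j$ of $i$, make the following change.
\begin{itemize}
\item If $e_j<0$, add $|e_j|$ to $F_{uj}$.
\item If $e_j>0$, then $j$ is fed in $\Sigma$, say by $l$. Subtract $e_j$ from $F_{lj}$. Unless $l$ is hidden from $i$, also add $e_j$ to $F_{lu}$.
\end{itemize}
For small $U'$, the flow $F_{lj}$ stays positive. These changes cancel the residuals of the in-neighbors of $i$. They preserve every flow into $i$, and the total outflows of $i$ and of its in-neighbors.

For each $l$ hidden from $i$, choose $q'_l$ so that~\eqref{flow} vanishes at $l$. Keep the other entries of $q$. Define $\Sigma'$ by~\eqref{build}, keeping the old row of anyone without outflow. The view of $i$ is unchanged, and all other residuals are zero.

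As $U'$ shrinks, the original residuals tend to zero. So $q'\to p^*$ and the new flows tend to those of $(\Sigma,p^*)$. By~\eqref{build}, $r_j'C'_{jl}\to r_jC_{jl}$, and hence $A'C'\to AC$.

For the last statement, let $u'\neq u$ also be hidden from $i$, and let $b$ be hidden from $u$. Whenever the construction would add flow to $F_{bu}$, add it to $F_{bu'}$ instead. Then $b$ remains hidden from $u$. Every other individual gains at most one in-neighbor.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{appB}

\subsection{Proof of (i)}
We first find $w>0$ that satisfies~\eqref{wcond} at $t=p_j^*$ for all $j$. If nobody is dominant, take $w=\one$. Otherwise put $w_1=1$ and, for small $\eta>0$, solve
\[
w_j=T_j(Cw)_j+\eta,\qquad j\neq1 .
\]
The solution is positive and satisfies~\eqref{wcond} at $p_j^*$ for $j\neq1$. The matrix of this system is the transpose of that in~\eqref{lam}, so $(Cw)_1=\lambda+O(\eta)$. At $j=1$, condition~\eqref{wcond} reads $1-D>(\lambda+O(\eta))D$. This holds for small $\eta$ because $\kappa<1$.

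The inequalities are strict and continuous in $t$ and $AC$. They therefore hold on intervals $I_j=[p_j^*-\epsilon,p_j^*+\epsilon]$ for all networks near $\Sigma$. By Lemma~\ref{Luniq}, these intervals contain the equilibria of all networks sufficiently near $\Sigma$. Lemma~\ref{Lproj} completes the proof.

\subsection{Proof of (ii)}
Let $\Sigma$ satisfy Assumption~\ref{A2}, and suppose that a local rule perceives all networks near $\Sigma$.

\begin{lemma}(Response to a constant reading)\label{Lforce}
There is $\epsilon_0>0$ with the following property. Let $i$ be fed, let $\|q-p^*\|_\infty\leq\epsilon_0$, and let $q_j=p_j^*$ for all $j$ that are not fed. Suppose that, after an arbitrary finite list of readings, $i$ reads $(q_j)_{j\in\Nin{i}}$ at every time. If $q_i$ is a limit point of its perceptions, then $e_i(q)=0$.
\end{lemma}
\begin{proof}
Let $U_0$ be a neighborhood of $(\Sigma,p^*)$ all of whose networks are perceived by the rule. Lemma~\ref{Lrep} gives a neighborhood $U_1$ for $U_0$, and then a neighborhood $U_2$ for $U_1$. Choose $\epsilon_0$ so that $(\Sigma,q)\in U_2$.

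Apply Lemma~\ref{Lrep} to $(\Sigma,q)$ and $i$. We obtain $(\Sigma',q')\in U_1$, in which $i$ has the same view, all other residuals vanish, and everyone has a hidden individual. We may take $U_1\subseteq U_0$, so that the rule perceives $\Sigma'$.

Since $i$ is fed in $\Sigma$, the lemma applies again to $(\Sigma',q')$ and any $j\neq i$. It gives $(\Sigma^j,q^j)\in U_0$, in which $j$ has the same view as in $(\Sigma',q')$. All residuals of this configuration vanish, including that of $j$. Hence $q^j=p^*(\Sigma^j)$.

Choose times $k_1<k_2<\cdots$ along which the perception of $i$ tends to $q_i$. For each $j\neq i$, consider the error-free run on $\Sigma^j$ in which everyone is active exactly at these times. This run converges to $q^j$. So the perception of $j$ tends to $q_j'$, and its readings tend to the corresponding entries of $q'$.

Now assemble a run on $\Sigma'$. Give $i$ the readings in the statement. Activate each $j\neq i$ at the times $k_m$, and give it the readings from its run on $\Sigma^j$. Each individual has the same local data and readings as before, and so produces the same perceptions. Thus $p_j(k)\to q_j'$ for $j\neq i$, and $p_i(k_m)\to q_i'$. Since $i$ is read only at the times $k_m$, all reading errors tend to zero, and this is a valid run.

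The run must converge to $p^*(\Sigma')$, so $q'=p^*(\Sigma')$. The residual of $i$ in $(\Sigma',q')$ is therefore zero, and it equals $e_i(q)$.
\end{proof}

Now let $\kappa>1$. By Lemma~\ref{Lloss},
\begin{equation}\label{gain}
\lambda D>|1-D| .
\end{equation}
Fix a small $\epsilon\in(0,\epsilon_0]$ with $p_j^*+\epsilon<1/2$ for $j\neq1$. Below, constants in $O(\epsilon)$ depend only on $\Sigma$.

\emph{Step 1: a history that confines the perceptions.}
There are a finite initial segment $H$ of a run on $\Sigma$ and a number $\delta>0$ such that every finite continuation of $H$ with errors at most $\delta$ ends with $\|p-p^*\|_\infty\leq\epsilon$.

Otherwise, for $m=1,2,\dots$, we could append one error-free step with everyone active, followed by a continuation with errors at most $1/m$ that ends outside this box. The result would be a run that does not converge to $p^*$.

Prolonging $H$ by error-free steps with everyone active preserves the property. We may thus assume that $\|p-p^*\|_\infty\leq\delta/2$ at the end of $H$.

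\emph{Step 2: the reachable set.}
Consider all finite continuations of $H$ with errors at most $\delta$ in which only fed individuals are active. To each, associate the vector $q$ in which $q_j$ is the final perception if $j$ is fed, and $q_j=p_j^*$ otherwise. Let $K$ be the closure of the set of these vectors. It is compact and lies within $\epsilon$ of $p^*$. It has two further properties.

(a) \emph{For $q\in K$ and fed $i$, some $q'\in K$ differs from $q$ at most in entry $i$ and has $e_i(q')=0$.} If $q$ comes from a continuation, go on by activating only $i$, with the constant reading $(q_j)_{j\in\Nin{i}}$. The errors are at most $\delta/2$. So the perceptions of $i$ have a limit point within $\epsilon$ of $p_i^*$, and Lemma~\ref{Lforce} applies. The property extends to all of $K$ by compactness.

(b) \emph{Some $q\in K$ has $q_1\neq p_1^*$.} By~\eqref{gain}, $\lambda>0$ and $a_1>0$. So individual $1$ lies on a cycle of individuals with positive susceptibilities. Hence it is fed, and it has a fed in-neighbor $j$ with $a_j>0$. Directly after $H$, activate only individual $1$. Let it always read the equilibrium values, except that entry $j$ is raised by $\min\{\delta/2,\epsilon\}$. The errors are at most $\delta$. By Lemma~\ref{Lforce}, any limit point $t$ of its perceptions has $h_1(t)>h_1(p_1^*)$.

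\emph{Step 3: an extremal point.}
Let $t$ be a first coordinate of a point of $K$ that maximizes $|t-p_1^*|$. By (b), $t\neq p_1^*$. Among the points of $K$ with first coordinate $t$, let $q$ minimize $\sum_{j\neq1}|e_j(q)|$.

This minimum is zero. Indeed, if $e_j(q)\neq0$ for some $j\neq1$, then $j$ is fed, and (a) gives $q'$ with $h_j(q_j')-h_j(q_j)=e_j(q)$. Since $f_j$ is nondecreasing below $1/2$,
\[
|f_j(q_j')-f_j(q_j)|=|e_j(q)|-|q_j'-q_j|<|e_j(q)| .
\]
The left side bounds the total change in the other residuals. So $q'$ has a smaller sum, a contradiction.

Put $\phi=f_1(t)-f_1(p_1^*)$ and $z_j=h_j(q_j)-h_j(p_j^*)$ for $j\neq1$. Then $f_j(q_j)-f_j(p_j^*)=\tilde T_jz_j$, where $\tilde T_j=\tilde d_j/(1+\tilde d_j)$ and $\tilde d_j=r_j(1-q_j-p_j^*)$. Subtracting the balance equations at $q$ and $p^*$ gives
\[
z_j=C_{1j}\phi+\sum_{l\neq1}C_{lj}\tilde T_lz_l,\qquad j\neq1 .
\]
By~\eqref{lam}, $g_1(q)-g_1(p^*)=(\lambda+O(\epsilon))\phi$.

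Finally, apply (a) to $q$ with $i=1$. We get a point of $K$ whose first coordinate $t'$ satisfies $h_1(t')-h_1(p_1^*)=(\lambda+O(\epsilon))\phi$. Thus
\[
(1-D+O(\epsilon))(t'-p_1^*)=-(\lambda D+O(\epsilon))(t-p_1^*).
\]
Since $|t'-p_1^*|\leq|t-p_1^*|$, this contradicts~\eqref{gain} for small $\epsilon$. \hfill$\square$

\section{Proof of Proposition~\ref{P1}}\label{appC}
Let $I_j=[p_j^*-\epsilon,p_j^*+\epsilon]$ with $\epsilon$ small. Individuals $j\neq1$ use~\eqref{proj}. Individual $1$ sets its perception to $\Pi_{I_1}(1-b)$, where $b$ is defined as follows.

In case (i), $b$ is the sum of its readings. In case (ii), each $j\neq1$ keeps a number $m_j$ and, when active, replaces it by
\[
\Pi_{[0,M]}\Bigl(p_j+\sum_{l\neq1}C_{lj}m_l\Bigr).
\]
Individual $1$ then uses $b=\sum_{j\neq1}C_{j1}m_j$. In both formulas, the numbers of other individuals are the values read.

Consider a run on a network near $\Sigma$. Because all $a_j>0$, its matrix $C$ is close to that of $\Sigma$ and retains all edges. Define $[\ell_j,u_j]$ for this network as in Lemma~\ref{Lproj}. We claim that all limit points of $b$ lie between $\sum_{j\neq1}\ell_j$ and $\sum_{j\neq1}u_j$. This is clear in case (i).

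In case (ii), let $\hat C$ be $C$ without its first row and column. By reachability, $Z=(I_{n-1}-\hat C^\top)^{-1}$ exists and is nonnegative. Choose $M$ larger than every entry of $Z\one$, for all nearby networks. The vector $\overline m$ of upper limits satisfies $\overline m\leq u+\hat C^\top\overline m$, with all vectors indexed by $j\neq1$. So $\overline m\leq Zu<M\one$, and the upper projection is eventually inactive. The lower limits then satisfy $\underline m\geq Z\ell$ in the same way. The claim follows because the row vector $(C_{j1})_{j\neq1}$ equals $\one^\top Z^{-1}$.

Since projections are nonexpansive, the claim gives
\[
u_1-\ell_1\leq\sum_{j\neq1}(u_j-\ell_j).
\]
Inequality~\eqref{osc} holds for all $i\neq1$. Put $z_j=h_j(u_j)-h_j(\ell_j)$ for $j\neq1$. Then $\int_{\ell_j}^{u_j}|f_j'|=\tilde T_jz_j$ and $u_j-\ell_j=(1-\tilde T_j)z_j$, with $\tilde T_j$ close to $T_j$. Comparing~\eqref{osc} with~\eqref{lam} and using~\eqref{loss}, we obtain
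\[
\sum_{j\neq1}(u_j-\ell_j)\leq\bigl((1-\lambda)D+o(1)\bigr)(u_1-\ell_1).
\]
Here $o(1)$ tends to zero with $\epsilon$ and the distance to $\Sigma$. By Lemma~\ref{Lloss}, the factor is less than one when both are small. So all the intervals are points. \hfill$\square$

\section{Proof of Theorem~\ref{T2}}\label{appD}

\subsection{Proof of (i)}
For $t<\theta(a_j)$ we have $f_j'(t)>-1/2$, and so $h_j'(t)>|f_j'(t)|$. Lemma~\ref{Lproj} applies with $w=\one$.

As computed in~\cite{Source}, conjugating the Jacobian of~\eqref{src} by $I_n-A$ gives $(2[p^*]+C^\top(I_n-2[p^*]))A$. Its $j$th absolute column sum is $a_j\max\{1,4p_j^*-1\}$. This is less than one when $p_j^*<\theta(a_j)$.

\subsection{Proof of (ii)}
The class $\mathcal K_n(\sigma)$ is open, by Lemma~\ref{Luniq}. Let $\sigma(a)>\theta(a)$ and $r=a/(1-a)$. Then $\theta(a)<1$, so $r(2\theta(a)-1)=1/2$. Choose $\bar p\in(\theta(a),\sigma(a))$ such that
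\[
D=r(2\bar p-1)\in(1/2,1),
\]
and put $F=r\bar p(1-\bar p)$. We specify networks by powers and flows, using~\eqref{build}.

A \emph{supply path} with $n'$ members and total $s\in[0,n'/n)$ is a directed path whose last member points to individual $1$. Each member has power $1/n-s/n'$, and the $l$th member sends the flow $ls/n'$ forward. All its members have zero residual.

Give individuals $1$ and $2$ the powers $\bar p$ and $\eta$, where $\eta>0$ is small. Set $F_{12}=F$ and $F_{21}=F+1/n-\eta$. Let the others form a supply path with total $\bar p+\eta-2/n$. All residuals vanish and $a_1=a$, so the network belongs to $\mathcal K_n(\sigma)$.

In-degrees are at most two, so Assumption~\ref{A2} holds for $n\geq5$. As $\eta\to0$ we have $\lambda=T_2\to1$, and so $\kappa\to2D>1$. Theorem~\ref{T1}(ii) completes the proof.

\subsection{Proof of (iii)}
Keep $\bar p$, $D$ and $F$ as above, and put $\Gamma=D/(1-D)>1$. We will choose an integer $m$ depending only on $\Gamma$, and then take $n$ large. Suppose that a smooth memoryless rule stabilizes every network in $\mathcal K_n(\sigma)$.

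\emph{Step 1: two networks.}
A \emph{stage} with parameter $Q\geq1$ consists of four individuals $i_1,\dots,i_4$. The edges $(i_1,i_2)$ and $(i_2,i_3)$ carry flow $F+Q$. The edge $(i_3,i_1)$ carries $Q$, and $(i_3,i_4)$ carries $F$. A flow $F$ enters the stage at $i_1$ and leaves it from $i_4$.

Form a ring in which the flow $F$ passes from individual $1$ to individual $2$, then through $m$ stages with parameters $Q_1,\dots,Q_m$, and back to $1$.

In the network $\Sigma$, individual $1$ has power $\bar p$ and all other ring members have power $1/n$. The remaining $n-4m-2$ individuals form a supply path with total $\bar p-1/n$, which is possible for large $n$. The network $\Sigma^\circ$ has the same edges and ring flows, but all powers equal $1/n$ and the supply path has total $0$.

All residuals vanish in both networks, and both belong to $\mathcal K_n(\sigma)$. Each member of a stage has the same view in the two.

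\emph{Step 2: the form of the Jacobian.}
In either network, let $i$ be a ring member and $j$ an in-neighbor of $i$ in the ring. Both are fed, and $1+d_i\neq0$. Change $p_j^*$ to $p_j^*+t$, and let $q_i(t)$ be the value near $p_i^*$ that keeps $e_i=0$. Then $q_i'(0)=C_{ji}d_j/(1+d_i)$.

For small $|t|$, Lemma~\ref{Lrep} shows that the resulting view of $i$ occurs at the equilibrium of a nearby network. So $\mathcal P_i$ returns $q_i(t)$ on this view. Differentiating at $t=0$ gives
\[
\frac{\partial\mathcal P_i}{\partial p_j}=\gamma_i\,\frac{C_{ji}d_j}{1+d_i},
\qquad\text{where }\ \gamma_i=1-\frac{\partial\mathcal P_i}{\partial p_i}.
\]
The number $\gamma_i$ depends only on the view of $i$, and does so continuously.

No member of the supply path has an in-neighbor in the ring. Hence the Jacobian is block triangular, and its ring block $J$ has spectral radius less than one. With all matrices restricted to the ring, conjugation by $[\one+d]$ turns $I-J$ into $[\gamma](I-C^\top[T])$. In particular, no $\gamma_i$ is zero.

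In $\Sigma^\circ$, all ring members have $T_j\in(0,1)$. The matrix $(I-C^\top[T])[\gamma]$ has the same eigenvalues as $I-J$, and their real parts lie in $(0,2)$. Its column Gershgorin discs have centers $\gamma_j$ and radii $T_j|\gamma_j|$, so they avoid the imaginary axis. Any disc in the left half-plane would force an eigenvalue there. Thus all $\gamma_j>0$, and the trace gives $\gamma_j<2n$. Since the views agree, in $\Sigma$ we also have
\begin{equation}\label{gam}
0<\gamma_j<2n\quad\text{for every member $j$ of a stage.}
\end{equation}
From now on we work in $\Sigma$. There $T_1=-\Gamma$, and $\gamma_1,\gamma_2$ are nonzero and independent of $Q_1,\dots,Q_m$.

\emph{Step 3: the characteristic equation.}
Multiply the $j$th entry of an eigenvector by $d_j\neq0$. We see that $1+\omega$ is an eigenvalue of $J$ if some $\xi\neq0$ satisfies
\begin{equation}\label{eig}
(1+\omega/\gamma_i)\,\xi_i=T_i\sum_jC_{ji}\xi_j
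\end{equation}
on the ring.

An individual with power $1/n$ and outflow $\Phi$ has $1/T_j=1+\nu/\Phi$, where $\nu=(n-1)/(n(n-2))$. In a stage, let $T$ be the common value of $T_j$ at $i_1,i_2,i_3$, and let $c=Q/(F+Q)$. The value at $i_4$ equals $T_2$. Solving~\eqref{eig} backward through the stage shows that the entry of $\xi$ preceding it is $\beta S(\omega)\xi_{i_4}$, where
\begin{align*}
S(\omega)&=\frac{\prod_{l=1}^3(1+\omega/\gamma_{i_l})-cT^3}{1-cT^3}\,\Bigl(1+\frac{\omega}{\gamma_{i_4}}\Bigr),\\
\beta&=\frac1{T_2}\Bigl(1+\frac{T^{-3}-1}{1-c}\Bigr).
\end{align*}
Since $1/T=1+(1-c)\nu/F$, we have $1\leq\beta\leq(1+\nu/F)^4$.

Going backward around the whole ring from $\xi_1=1$, we find that $1+\omega$ is an eigenvalue whenever
\begin{equation}\label{char}
\Bigl(1+\frac{\omega}{\gamma_1}\Bigr)\Bigl(1+\frac{\omega}{\gamma_2}\Bigr)\prod_{l=1}^mS_l(\omega)+G=0,
\end{equation}
where $G=\Gamma T_2/\prod_l\beta_l$. Given $m$, take $n$ so large that $(1+\nu/F)^{4m+1}\leq\sqrt\Gamma$. Then $\sqrt\Gamma\leq G\leq\Gamma$ for all $Q_1,\dots,Q_m$.

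\emph{Step 4: making the stages equally slow.}
Each polynomial $S$ has $S(0)=1$ and
\[
S'(0)=\frac{1/\gamma_{i_1}+1/\gamma_{i_2}+1/\gamma_{i_3}}{1-cT^3}+\frac1{\gamma_{i_4}} .
\]
By~\eqref{gam} and $0<1-cT^3<1$, its coefficient of $\omega^k$ lies between $0$ and $S'(0)^k$.

The number $S_l'(0)$ is a continuous function of $Q_l$ alone. It tends to infinity with $Q_l$, by~\eqref{gam} and because $cT^3\to1$. For every sufficiently large $\tau$, we can therefore choose the $Q_l$ so that $S_l'(0)=\tau$ for all $l$.

Put $\omega=\zeta/(m\tau)$ and $R=\ln\Gamma+5$. For $|\zeta|\leq R$ and $m\geq2R$, the coefficient bound gives $|S_l(\omega)-1-\zeta/m|\leq2R^2/m^2$. Hence
\begin{equation}\label{exp}
\prod_{l=1}^mS_l(\omega)=\exp(\zeta)+O(1/m),\qquad|\zeta|\leq R,
\end{equation}
with a constant that depends only on $\Gamma$.

\emph{Step 5: an unstable eigenvalue.}
Let $\rho=\min\{1,\frac14\ln\Gamma\}$ and $c_0=\min_{|z|=\rho}|1-\exp(z)|>0$. Consider the disc of radius $\rho$ centered at $\ln G+\mathrm i\pi$. It lies in the open right half-plane and in $\{|\zeta|\leq R\}$. The function $\exp(\zeta)+G$ vanishes at its center and has modulus at least $c_0$ on its boundary.

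Choose $m\geq2R$ so that the error in~\eqref{exp} is less than $c_0/2$. This choice depends only on $\Gamma$. Take any $n$ large enough for Steps 1 and 3. Given the rule, take $\tau$ so large that the two factors containing $\gamma_1$ and $\gamma_2$ change the left side of~\eqref{char} by less than $c_0/2$ on the disc.

By Rouch\'e's theorem,~\eqref{char} has a root with $\operatorname{Re}\omega>0$. Then $J$ has the eigenvalue $1+\omega$, of modulus greater than one. This contradicts the assumption that the rule stabilizes $\Sigma$. \hfill$\square$

\end{document}
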